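# MERGING ARBITRARY NORMS IN GAUSSIAN COMPRESSED SENSING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper considers compressed sensing when the right regularizer is only known to belong to a finite or countable list of norms, each possibly restricted to a subspace. We prove that any such list can be merged into a single norm. The cost of a norm at a signal is its statistical dimension, which sets the number of Gaussian measurements needed to recover that signal. If the $i$-th candidate has prior weight $\pi_i$, then at every signal the merged norm costs at most three times as much as that candidate, plus $7\log(1/\pi_i)$, an absolute constant, and a term doubly logarithmic in the candidate's condition number. The factor three cannot be replaced by anything below two. As an application, one norm handles sliding blocks of all lengths and also exploits low-rank structure across the blocks. The guarantees are non-uniform. The proof establishes existence and gives no efficient way to evaluate the norm.

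## I. INTRODUCTION

Convex recovery of a structured signal starts with the choice of a norm. The available norms are specialized: each works well on the structure it was designed for and may be useless on others. The user is thus expected to know the structure before seeing the data.

Specifically, let $x\in\mathbb R^M$ be observed through $y=\Phi x+\eta$, where $\Phi\in\mathbb R^{n\times M}$ has i.i.d. $\mathcal N(0,1/n)$ entries and the noise has Euclidean norm $|\eta|\le\rho$. Given a norm $f$, the estimate is

$$\hat x\in\arg\min_z f(z)\quad\text{s.t. } |y-\Phi z|\le\rho. \tag{1}$$

The number of measurements needed by (1) is governed by the statistical dimension $\delta(f,x)$ of the tangent cone of $f$ at $x$ [2], [3].

The sliding block model of Buelga Sanchez, Gregoratti and Mestre [1] illustrates the difficulty. The nonzero entries form runs of length at least $s$, at arbitrary positions. The norm proposed in [1] requires $s$ to be known, and its measurement bound becomes worse than the $l_1$ bound when the amplitudes are irregular. One would like a single norm that is never much worse than the $l_1$ norm or the norm for any value of $s$. More generally, **given any list of norms, is there one norm that is nearly as good as the best of them at every signal?**

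We show that there is. For norms $f_i$ with weights $\pi_i>0$ such that $\sum_i\pi_i\le1$, Theorem 7 provides a norm $f_\star$ with

$$\delta(f_\star,x)\le 3\,\delta(f_i,x)+7\log\frac1{\pi_i}+14\log\log(3\kappa_i)+K_0 \tag{2}$$

for all $i$ and all nonzero $x$ in the domain of $f_i$. Here $\kappa_i$ is the condition number of $f_i$ and $K_0$ is an absolute constant. No relation among the candidates is assumed.

Two consequences explain the interest of (2). First, convex recoverability obeys a union bound: if $L$ models each have a good norm, so does their union, at the price of a constant factor and $O(\log L)$ measurements, apart from the conditioning term. Second, candidates may be restricted to subspaces, so the savings from a structured support can be combined with those of any norm acting on the entries inside it. The norm $f_\star$ depends on neither $x$ nor $\Phi$, but it is not explicit. As in [1], recovery is guaranteed for each fixed signal with high probability.

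Additive logarithmic penalties are familiar for nonconvex decoders. They appear for unions of subspaces [4], [5], for coding-based structured sparsity [6] and for minimum complexity pursuit [7], and they go back to complexity regularization [8]. One can also solve one program per candidate and select a solution by cross validation [9]. None of these procedures is the minimization of a norm.

On the convex side, good norms have been designed for particular models, such as overlapping groups [10] and sparse low-rank matrices [11], [12]. The usual ways of combining norms have known limitations. For the simultaneously structured models of [13], [14], combinations of the individual norms do no better, in order, than one of them alone. Taking the convex hull of the unit balls can also fail: for the Euclidean norms on the $k$-dimensional coordinate subspaces it gives the $k$-support norm, which does not recover 1-sparse vectors [15]. The theory in [15] asks for the best convex regularizer of a given model, and identifies it for sparse vectors and low-rank matrices under restricted isometry criteria. We know of no earlier published bound like (2) for an arbitrary list.

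Our approach uses optimal transport. We partition Gaussian space into cells of prescribed measure, one for each signal, which serve as subdifferentials. Averaging these cells with the subdifferentials of a candidate gives sets that still do not overlap, so they cannot gain much measure on average. We then show that a cell which gains little measure is already nearly as good as the candidate's. This last step adapts the displacement interpolation of McCann [18] and the Jacobian estimates used in transport proofs of Gaussian inequalities [20], [21].

## II. CELL-BASED DESCRIPTION OF CONVEX REGULARIZERS

This section merges general convex functions, and norms are treated in the next one. Throughout, $g$ is a standard Gaussian vector in $\mathbb R^M$, with law $\gamma$ and density $\varphi$. Logarithms are natural.

**Definition 1.** For a nonempty closed convex set $F$ with Euclidean projection $\Pi_F$, let

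$$d(F)=\mathbb E|g-\Pi_Fg|^2,\qquad q(F)=\mathbb E\langle g,\,g-\Pi_Fg\rangle,\qquad \Delta(F)=\max\{d(F),q(F)\}.$$

All three are $+\infty$ when $F$ is empty.

The following properties are immediate.

- **(P1)** If $G\supseteq\theta F+(1-\theta)F'$ with $0<\theta<1$, then $d(G)\le\theta d(F)+(1-\theta)d(F')$.
- **(P2)** If $G\supseteq F+v$, then $\sqrt{d(G)}\le\sqrt{d(F)}+|v|$.
- **(P3)** The set $F$ contains $\mathbb E\,\Pi_Fg=-\mathbb E(g-\Pi_Fg)$, a point of norm at most $\sqrt{d(F)}$.

**Definition 2.** Given $X\subseteq\mathbb R^M$ and $c:X\to\mathbb R$, the *cell* of $x\in X$ is

$$C_x^X(c)=\{v\in\mathbb R^M:\ \langle v,z-x\rangle\le c(z)-c(x)\ \text{ for all } z\in X\}.$$

For $X=\mathbb R^M$, the cell is the subdifferential $\partial c(x)$. The cells of two distinct points intersect inside a hyperplane. Hence, for finite $X$, their Gaussian measures sum to at most one.

We use two results from optimal transport.

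**Proposition 1** ([16], [17]). *Let $X$ be finite and let $\mu$ be a probability vector on $X$ with positive entries. There is $c:X\to\mathbb R$ such that $\gamma(C_x^X(c))=\mu_x$ for all $x\in X$.*

**Proposition 2** ([17], [18], [19]). *Let $C$ be closed and convex, with $\gamma(C)>0$. There is a 1-Lipschitz map $Y:\mathbb R^M\to C$ that is the gradient of a convex function and sends $\gamma$ to $\gamma$ conditioned on $C$. For almost every $g$,*

$$\gamma(C)\,\varphi(g)=\varphi(Y(g))\det\nabla Y(g). \tag{3}$$

### II-A. Growth of a Cell

For $0<t<1$, define

$$\Lambda_t(C,F)=\log\frac{\gamma\big((1-t)C+tF\big)}{\gamma(C)}.$$

We show that this quantity is large whenever $C$ is much farther than $F$ from a typical Gaussian vector. A matrix inequality is needed first.

**Lemma 3.** *Let $H\succ0$ and $0\preceq J\preceq I$ be symmetric $M\times M$ matrices, and let $0<t<1$. Then*

$$\log\frac{\det((1-t)H+tJ)}{\det H}\ \ge\ t\operatorname{tr}(J-H)+\log(1-t)\operatorname{tr}(I-J).$$

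*Proof.* The left side is concave in $J$, the right side is affine, and $J$ is a convex combination of orthogonal projections. We may therefore take $J=UU^{\mathrm T}$, where $U$ has $r$ orthonormal columns. The case $r=0$ is clear. Otherwise, with $B=U^{\mathrm T}H^{-1}U$, the left side equals

$$(M-r)\log(1-t)+\log\det\big((1-t)I_r+tB\big).$$

Every eigenvalue $b$ of $B$ satisfies $\log(1-t+tb)\ge t\log b\ge t(1-1/b)$. Moreover, $B^{-1}$ is a Schur complement of $H$, so $B^{-1}\preceq U^{\mathrm T}HU$. The second term is thus at least $t(r-\operatorname{tr}B^{-1})\ge t(r-\operatorname{tr}H)$. ∎

Call a pair of positive numbers $(\alpha,\beta)$ *admissible* if there is $t\in(0,1)$ such that, in every dimension,

$$d(C)\le\alpha\,\Delta(F)+\beta\,\Lambda_t(C,F) \tag{4}$$

for all closed convex sets $C$ and $F$ with $\gamma(C)>0$ and $F\ne\emptyset$.

**Lemma 4.** *The pair $(47/16,\,25/4)$ is admissible. Also, for every $\beta>2$ there is $\alpha$ such that $(\alpha,\beta)$ is admissible.*

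*Proof.* Take $Y$ from Proposition 2 and put $R=(1-t)Y+t\,\Pi_F$. This Lipschitz map takes values in $(1-t)C+tF$.

The projection $\Pi_F$ is 1-Lipschitz and is the gradient of the convex function $\frac12(|g|^2-\operatorname{dist}^2(g,F))$. Hence $J=\nabla\Pi_F$ is symmetric with $0\preceq J\preceq I$ almost everywhere. By (3), $H=\nabla Y\succ0$ almost everywhere. So $\nabla R=(1-t)H+tJ\succ0$ on a set $\Omega$ of full measure.

The map $R$ is injective on $\Omega$. Indeed, if $R(g)=R(g')$ with $g\ne g'$, the nondecreasing function $\theta\mapsto\langle R(g+\theta(g'-g)),g'-g\rangle$ is constant on $[0,1]$, which contradicts $\nabla R(g)\succ0$. The area formula and (3) now give

$$\gamma\big((1-t)C+tF\big)\ \ge\ \int_\Omega\varphi(R)\det\nabla R\ =\ \gamma(C)\,\mathbb E\,\frac{\varphi(R)\det\nabla R}{\varphi(Y)\det H}.$$

Applying Lemma 3 and then Jensen's inequality, we obtain

$$\Lambda_t\ \ge\ \mathbb E\Big[\tfrac12\big(|Y|^2-|R|^2\big)+t\operatorname{tr}(J-H)+\log(1-t)\operatorname{tr}(I-J)\Big]. \tag{5}$$

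Write $u=g-Y$, $h=g-\Pi_Fg$ and $w=(1-t)u+th=g-R$. Then

$$\tfrac12\big(|Y|^2-|R|^2\big)=t\langle g,h-u\rangle+\tfrac12\big(|u|^2-|w|^2\big).$$

Gaussian integration by parts, which is valid for Lipschitz maps, yields

$$\mathbb E\langle g,h-u\rangle=\mathbb E\operatorname{tr}(H-J),\qquad \mathbb E\operatorname{tr}(I-J)=q(F).$$

The first identity cancels the middle term of (5). Put $W^2=\mathbb E|u|^2$ and $\Delta=\Delta(F)$. Since $(\mathbb E|w|^2)^{1/2}\le(1-t)W+t\sqrt\Delta$, we arrive at

$$\Lambda_t\ \ge\ \tfrac12\Big[W^2-\big((1-t)W+t\sqrt\Delta\big)^2\Big]-\Delta\log\frac1{1-t}. \tag{6}$$

Note that $W^2\ge d(C)$, because $Y$ takes values in $C$.

For $t=1/4$, the right side of (6) is

$$\tfrac7{32}W^2-\tfrac3{16}W\sqrt\Delta-\big(\tfrac1{32}+\log\tfrac43\big)\Delta.$$

Using $\frac3{16}W\sqrt\Delta\le0.05875\,W^2+0.15\,\Delta$, we get $\Lambda_{1/4}\ge0.16\,d(C)-0.47\,\Delta$. This is the first claim.

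For the second, insert $((1-t)W+t\sqrt\Delta)^2\le(1-t)W^2+t\Delta$ in (6). This gives (4) with $\beta=2/t$ and $\alpha=1+\frac2t\log\frac1{1-t}$. ∎

### II-B. Merging Convex Functions

**Theorem 5.** *Let $(\alpha,\beta)$ be admissible. Let $(\psi_a)$ be a finite or countable family of proper convex functions on $\mathbb R^M$, with weights $w_a>0$ such that $\sum_aw_a\le1$. Suppose that*

$$b(x)=1+\inf_a\Big\{\alpha\,\Delta(\partial\psi_a(x))+\beta\log\frac1{w_a}\Big\}$$

*is finite for every $x$. Then there is a convex function $c:\mathbb R^M\to\mathbb R$, with $c(0)=0$, such that $d(\partial c(x))\le b(x)$ for every $x$.*

*Proof.* Only finitely many weights exceed any positive level, so the infimum is attained at some index $a(x)$. Let $F_x=\partial\psi_{a(x)}(x)$ and let $t$ be as in (4).

*Step 1: finitely many signals, on average.* Let $X$ be finite and let $\mu$ be a probability vector on $X$ with positive entries. Take $c$ from Proposition 1, and set

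$$C_x=C_x^X(c),\qquad E_x=(1-t)C_x+tF_x.$$

Fix $a$ and let $X_a=\{x\in X:a(x)=a\}$. For $x\in X_a$, adding the inequalities that define $C_x$ and $F_x$ shows that

$$E_x\subseteq C_x^{X_a}\big((1-t)c+t\psi_a\big).$$

These are cells of one function, so $\sum_{x\in X_a}\gamma(E_x)\le1$. It follows that $\sum_{x\in X}w_{a(x)}\gamma(E_x)\le1$. Since $\gamma(C_x)=\mu_x$, Jensen's inequality gives

$$\sum_x\mu_x\Big[\Lambda_t(C_x,F_x)-\log\frac1{w_{a(x)}}\Big]=\sum_x\mu_x\log\frac{w_{a(x)}\gamma(E_x)}{\mu_x}\le0.$$

Together with (4), this yields

$$\sum_x\mu_x\,d(C_x)\le\sum_x\mu_x\,b(x)-1. \tag{7}$$

*Step 2: finitely many signals, simultaneously.* Let $Z$ be the set of $v\in\mathbb R^X$ for which some $c$ satisfies $d(C_x^X(c))<v_x$ for all $x\in X$. This set is nonempty, open, and closed under increasing a coordinate. It is convex by (P1), since

$$C_x^X(\theta c+(1-\theta)c')\supseteq\theta\,C_x^X(c)+(1-\theta)\,C_x^X(c').$$

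Suppose that $(b(x))_{x\in X}\notin Z$. By separation, there is a probability vector $\mu$ such that

$$\sum_x\mu_x\,d(C_x^X(c))\ge\sum_x\mu_x\,b(x)$$

for every $c$ whose cells are all nonempty. Let $\mu'$ be the mixture of $\mu$, with weight $1-\theta$, and the uniform vector, with weight $\theta$. Since $d\ge0$, all such $c$ satisfy

$$\sum_x\mu'_x\,d(C_x^X(c))\ge(1-\theta)\sum_x\mu_x\,b(x)>\sum_x\mu'_x\,b(x)-1$$

once $\theta>0$ is small enough. This contradicts (7) for $\mu'$. Hence some $c$ has $d(C_x^X(c))\le b(x)$ for all $x\in X$.

*Step 3: all signals.* Let $\mathcal K$ be the set of functions $c:\mathbb R^M\to\mathbb R$ with

$$|c(x)|\le\big(\sqrt{b(x)}+\sqrt{b(0)}\big)|x|\quad\text{for all }x.$$

It is compact in the product topology. For a finite set $X\ni0$, let $\mathcal K_X$ consist of those $c\in\mathcal K$ with $d(C_x^X(c))\le b(x)$ for all $x\in X$.

The set $\mathcal K_X$ is nonempty. Take $c$ from Step 2 and subtract $c(0)$. By (P3), the cells of $x$ and $0$ contain points of norm at most $\sqrt{b(x)}$ and $\sqrt{b(0)}$. Therefore $-\sqrt{b(0)}\,|x|\le c(x)\le\sqrt{b(x)}\,|x|$ on $X$, and we extend $c$ by zero.

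The set $\mathcal K_X$ is also closed. The quantity $\operatorname{dist}(g,C_x^X(c))$ is lower semicontinuous in the finitely many values $c|_X$, and Fatou's lemma transfers this property to $d$.

The sets $\mathcal K_X$ shrink as $X$ grows, so by compactness they have a common element $c$. For each $x$, the set $\partial c(x)$ is an intersection of closed half-spaces in $\mathbb R^M$, and countably many of them suffice. It is thus the decreasing intersection of cells $C_x^{X_l}(c)$ with $X_l$ finite. The distances from $g$ to these cells increase to $\operatorname{dist}(g,\partial c(x))$, and monotone convergence gives $d(\partial c(x))\le b(x)$. In particular, $c$ has a subgradient everywhere, so it is convex. ∎

## III. NUMBER OF MEASUREMENTS FOR THE MERGED NORM

By a *regularizer* we mean a norm $f$ on a nonzero subspace $V\subseteq\mathbb R^M$, extended by $+\infty$ outside $V$. Its *condition number* $\kappa$ is the ratio between its largest and smallest values on the Euclidean unit sphere of $V$. At a nonzero $x\in V$, the tangent cone is

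$$\mathcal T_f(x)=\operatorname{cone}\{z-x:f(z)\le f(x)\},$$

and the normal cone $\mathcal N_f(x)$ is its polar. We have $\partial f(x)=F_0+V^\perp$, where $F_0\subset V$ is compact and convex, and

$$\mathcal N_f(x)=\bigcup_{\tau\ge0}\big(\tau F_0+V^\perp\big).$$

The statistical dimension is $\delta(f,x)=d(\mathcal N_f(x))\le\dim V$. If $\omega$ is the Gaussian width of the spherical part of the tangent cone, then $\omega^2\le\delta(f,x)\le\omega^2+1$ [3]. The link with recovery is as follows.

**Proposition 6** ([2]). *Fix a nonzero $x\in V$, $0<\epsilon<1$ and $u>0$. Suppose that*

$$\sqrt{n-1}\ge\sqrt{\delta(f,x)}+\epsilon\sqrt n+u.$$

*Then, with probability at least $1-\mathrm e^{-u^2/2}$, every solution of (1) satisfies $|\hat x-x|\le2\rho/\epsilon$. In particular, recovery is exact when $\rho=0$.*

The value $n=\delta(f,x)$ is also where noiseless recovery passes from failure to success [3]. Our main result therefore compares actual recovery thresholds.

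**Theorem 7.** *Let $(f_i)$ be a finite or countable family of regularizers, with domains $V_i\subseteq\mathbb R^M$ and condition numbers $\kappa_i$. Let $\pi_i>0$ satisfy $\sum_i\pi_i\le1$.*

1) *There is a norm $f_\star$ on $\mathbb R^M$ such that, for every $i$ and every nonzero $x\in V_i$,*

$$\delta(f_\star,x)\le d(\partial f_\star(x))\le3\,\delta(f_i,x)+7\log\frac1{\pi_i}+14\log\log(3\kappa_i)+K_0, \tag{8}$$

*where $K_0$ is an absolute constant.*

2) *For every $\varepsilon>0$, there is a possibly different norm for which the right side of (8) is replaced by*

$$(2+\varepsilon)\log\frac1{\pi_i}+K_\varepsilon\big(\delta(f_i,x)+\log\log(3\kappa_i)+1\big),$$

*where $K_\varepsilon$ depends only on $\varepsilon$.*

### III-A. Choice of the Scale

Theorem 5 concerns subdifferentials, whereas $\delta$ concerns the cones that they generate. The next lemma passes from one to the other. Comparisons of the type (9), with error terms that depend on the norm, appear in [3], [22]. Let $\tau_j=1.005^j$ for integers $j\ge0$.

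**Lemma 8.** *Let $f$ be a regularizer with $|z|/\kappa\le f(z)\le|z|$ on $V$. Let $x\in V$ be nonzero and put $\delta=\delta(f,x)$. Then*

$$\min_{\tau\ge0}\sqrt{d(\tau F_0+V^\perp)}\le\sqrt\delta+2. \tag{9}$$

*Moreover, some $j\ge0$ satisfies $\tau_j\le2\kappa(\sqrt\delta+2)$ and*

$$\Delta\big(\partial(\tau_jf)(x)\big)\le1.005^2\big(\sqrt\delta+3\big)^2.$$

*Proof.* The component of $g$ in $V^\perp$ plays no role, so we work inside $V$. Every $v\in F_0$ has $|v|\le1$ and $\langle v,x\rangle=f(x)\ge|x|/\kappa$. Put $\mathcal N=\bigcup_{r\ge0}rF_0$ and $D(\tau)=d(\tau F_0)$.

Let $a_\tau$ and $b_\tau$ be the distances from $g$ to $\bigcup_{0\le r\le\tau}rF_0$ and to $\bigcup_{r\ge\tau}rF_0$. The segment between the two nearest points lies in $\mathcal N$ and meets the hyperplane $\langle v,x\rangle=\tau f(x)$. It therefore meets $\tau F_0$, and

$$\operatorname{dist}(g,\tau F_0)\le\max\{a_\tau,b_\tau\}=\operatorname{dist}(g,\mathcal N)+|a_\tau-b_\tau|.$$

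The mean of $a_\tau-b_\tau$ is continuous in $\tau$, nonnegative at $\tau=0$, and tends to $-\infty$. Choose $\tau$ where it vanishes. Since $a_\tau-b_\tau$ is 2-Lipschitz in $g$, the Gaussian Poincaré inequality gives $\mathbb E(a_\tau-b_\tau)^2\le4$. This proves (9).

The function $D$ is continuous, and convex by (P1). The component along $x$ shows that $D(\tau)\ge(\tau/\kappa)^2$. Hence $D$ has a minimizer $\tau_*\le\kappa(\sqrt\delta+2)$ and is nondecreasing beyond it.

Let $\tau\ge\tau_*$ and $P=\Pi_{\tau F_0}g$. For $\theta>0$,

$$D(\tau)\le D((1+\theta)\tau)\le\mathbb E|g-(1+\theta)P|^2=D(\tau)-2\theta\,\mathbb E\langle g-P,P\rangle+\theta^2\,\mathbb E|P|^2.$$

Letting $\theta\to0$ gives $\mathbb E\langle g-P,P\rangle\le0$, that is, $q(\tau F_0)\le D(\tau)$. Thus $\Delta(\tau F_0)=D(\tau)$ for all $\tau\ge\tau_*$.

Finally, take the least $j\ge0$ with $\tau_j\ge\tau_*$. It satisfies the stated bound on $\tau_j$. If $j=0$, then (P2) gives $\sqrt{D(\tau_0)}\le\sqrt{D(\tau_*)}+1$. Otherwise $\tau_j=(1+\theta)\tau_*$ with $0\le\theta\le0.005$. By (P3), the set $\tau_*F_0$ contains a point $v$ with $|v|\le\sqrt{D(\tau_*)}$. Since $\tau_jF_0\supseteq\tau_*F_0+\theta v$, property (P2) gives $\sqrt{D(\tau_j)}\le1.005\sqrt{D(\tau_*)}$. In both cases the claim follows from (9). ∎

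### III-B. Proof of Theorem 7

Rescale each $f_i$ so that its maximum on the unit sphere of $V_i$ is one. This changes neither $\delta(f_i,x)$ nor $\kappa_i$. Apply Theorem 5 to the following family:

- the zero function, with weight $1/2$;
- the functions $\tau_jf_i$ for $j\ge0$, with weights $\pi_i/\big(2(j+1)(j+2)\big)$.

The weights sum to at most one, and the zero function makes $b$ finite everywhere. All these functions are even and positively homogeneous, so $b(\lambda x)=b(x)$ for every $\lambda\ne0$.

Let $c$ be the convex function given by Theorem 5. The functions $c_l(x)=l\,c(x/l)$ converge pointwise, as $l\to\infty$, to the directional derivative $c_\infty$ of $c$ at the origin, which is finite and sublinear. We have $\partial c_l(x)=\partial c(x/l)$, so $d(\partial c_l(x))\le b(x)$. Any limit of subgradients of $c_l$ at $x$ is a subgradient of $c_\infty$ at $x$. Fatou's lemma therefore gives $d(\partial c_\infty(x))\le b(x)$.

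Now define

$$f_\star(x)=\tfrac12\big(c_\infty(x)+c_\infty(-x)\big)+|x|.$$

The first term is a seminorm, so $f_\star$ is a norm. For $x\ne0$,

$$\partial f_\star(x)\supseteq\tfrac12\partial c_\infty(x)-\tfrac12\partial c_\infty(-x)+x/|x|.$$

By (P1), (P2) and the inclusion $\partial f_\star(x)\subseteq\mathcal N_{f_\star}(x)$, every $\zeta>0$ satisfies

$$\delta(f_\star,x)\le d(\partial f_\star(x))\le\big(\sqrt{b(x)}+1\big)^2\le(1+\zeta)\,b(x)+1+1/\zeta. \tag{10}$$

Fix $i$ and a nonzero $x\in V_i$, write $\delta=\delta(f_i,x)$, and take $j$ from Lemma 8. Then $j+2\le K_1\log(3\kappa_i)\log(\delta+3)$ for an absolute constant $K_1$. Consequently,

$$b(x)\le1+1.005^2\alpha\big(\sqrt\delta+3\big)^2+\beta\Big[\log\frac{2K_1^2}{\pi_i}+2\log\log(3\kappa_i)+2\log\log(\delta+3)\Big]. \tag{11}$$

For the first statement, take $(\alpha,\beta)=(47/16,25/4)$ and $\zeta=0.005$. Then $1.005^3\alpha<2.99$ and $1.005\beta<7$. The function

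$$2.99\big(\sqrt\delta+3\big)^2+14\log\log(\delta+3)-3\delta$$

is bounded above on $\delta\ge0$, so (10) and (11) imply (8). For the second statement, take an admissible pair with $\beta=2+\varepsilon/2$ and choose $\zeta$ such that $(1+\zeta)\beta=2+\varepsilon$. ∎

### III-C. The Price of Merging

Neither the multiplicative loss nor the logarithmic penalty can be removed.

**Proposition 9.** *Split $\mathbb R^{Lk}$ into $L$ disjoint coordinate blocks $V_1,\dots,V_L$ of dimension $k$. For every norm $f$ on $\mathbb R^{Lk}$, there is a nonzero $x\in\bigcup_iV_i$ with*

$$\sqrt{\delta(f,x)}\ge\sqrt{(2-1/L)(k-1)}-2.$$

*For $k=1$, there is such an $x$ with $\delta(f,x)\ge(2-o(1))\log L$ as $L\to\infty$.*

*Proof.* Let $x$ maximize $f$ among the Euclidean unit vectors of $\bigcup_iV_i$, and rescale so that $f(x)=1$. Let $G$ be the sum of the Euclidean norms of the blocks. Then $f\le G$, with equality at $x$. Hence $\mathcal T_G(x)\subseteq\mathcal T_f(x)$ and $\delta(f,x)\ge\delta(G,x)$.

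If $\chi$ is the length of a standard Gaussian vector in $\mathbb R^k$, then

$$d(\tau\,\partial G(x))=k+\tau^2+(L-1)\,\mathbb E(\chi-\tau)_+^2.$$

By Jensen's inequality and minimization over $\tau$, this is at least $k+(1-1/L)(\mathbb E\chi)^2$. Since $(\mathbb E\chi)^2\ge k-1$, the first claim follows from (9).

Now let $k=1$ and fix $0<\varepsilon<2$. If $\tau^2\le(2-\varepsilon)\log L$, the last term is at least $(L-1)\,\mathbb P(\chi\ge\tau+1)\ge L^{\varepsilon/2-o(1)}$. The minimum over $\tau$ is therefore at least $(2-o(1))\log L$, and (9) applies again. ∎

Take $f_i$ to be the Euclidean norm on $V_i$ and $\pi_i=1/L$, so that $\delta(f_i,x)\le k$ and $\kappa_i=1$. Letting $k\to\infty$ and then $L\to\infty$ shows that the factor $3$ in (8) cannot be replaced by a number below $2$, whatever the other constants. The case $k=1$ shows that the coefficient $2$ in the second part of Theorem 7 is optimal.

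## IV. EXAMPLES

We first return to the sliding model, with indices taken modulo $M$. Two norms appear in [1]. One is the atomic norm $\|\cdot\|_{\mathcal A,s}$, whose atoms are the unit vectors supported on a window of length $s$. The other, defined when $s$ divides $M$, is the mixed norm

$$\|x\|_{\mathrm{mix},s}=\Big(\sum_{i=1}^s\Big(\sum_{j\equiv i\ (\mathrm{mod}\ s)}|x_j|\Big)^2\Big)^{1/2}.$$

They are identified in [1], but they differ in general. For $s\ge2$ and $M\ge3s$, their values at $e_1+e_{s+2}$ are $2$ and $\sqrt2$. We include both as candidates. Both reduce to the $l_1$ norm for $s=1$.

**Corollary 10.** *For every $M$, there is a norm $f_\star$ on $\mathbb R^M$, invariant under cyclic shifts, that satisfies all of the following at every $x\ne0$. The implied constants are absolute.*

1) *If $f$ is $\|\cdot\|_{\mathcal A,s}$ or $\|\cdot\|_{\mathrm{mix},s}$ for some $s$, then*

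$$\delta(f_\star,x)\le3\,\delta(f,x)+O\big(\log(2s)+\log\log(3M)\big).$$

2) *If the support of $x$ has $k$ entries forming $p$ runs, of any lengths, then*

$$\delta(f_\star,x)\le3k+O\big(p\log(\mathrm eM/p)\big).$$

3) *If $x$ is supported on $p$ disjoint windows of a common length $s$, and the $s\times p$ matrix of their contents has rank $r$, then*

$$\delta(f_\star,x)\le9r(s+p)+O\big(p\log(\mathrm eM/p)\big).$$

*Proof.* Apply Theorem 7 to the union of three families, each of total weight at most $1/3$.

The first family consists of the norms in 1), each with weight $1/(6s(s+1))$. They lie between the Euclidean and $l_1$ norms, so $\kappa\le\sqrt M$.

The second contains the Euclidean norm on each coordinate subspace. A support with $p$ runs is determined by their first and last indices, so we may give it weight $1/\big(3p(p+1)\binom Mp^2\big)$. Here $\kappa=1$ and $\delta\le k$.

The third contains, for each placement of $p$ disjoint windows of length $s$, the nuclear norm of the matrix of their contents, defined on the corresponding coordinate subspace. Its weight is $1/\big(3s(s+1)p(p+1)\binom Mp\big)$. Here $\kappa\le\sqrt p$, and the width bound $\omega^2\le3r(s+p-r)$ of [2] gives $\delta\le3r(s+p)+1$.

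The three estimates follow from (8), since $\log\binom Mp$ and $\log(\mathrm eM)$ are both at most $p\log(\mathrm eM/p)$. They hold for $d(\partial f_\star(x))$, and their right sides are invariant under shifts. By (P1), they are preserved when $f_\star$ is averaged over all cyclic shifts. ∎

The second estimate covers the model of [1] and the clustered model of [23]. It requires no knowledge of the run lengths and does not depend on the amplitudes. Its logarithm multiplies the number of runs, whereas in [1] it multiplies the number of nonzero entries.

The third estimate can be far below the number of nonzero entries. For example, $p$ nonoverlapping echoes of one pulse of length $s$, with unknown shape, gains and delays, have $r=1$. They are recovered from $O(s+p\log(\mathrm eM/p))$ measurements, although they may have $ps$ nonzero entries.

The list of candidates can also include every computable norm. Fix a programming language whose programs are nonempty binary strings. A program *describes* a norm $f$ on $\mathbb R^M$ if, given $M$, a rational vector and a rational accuracy, it evaluates $f$ to that accuracy. Giving weight $4^{-\ell}$ to each such program of length $\ell$ in Theorem 7 yields a convex counterpart of minimum complexity pursuit [7].

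**Corollary 11.** *For every $M$, there is a norm $f_\star$ on $\mathbb R^M$ such that*

$$\delta(f_\star,x)\le3\,\delta(f,x)+10\,\ell+14\log\log(3\kappa)+K_0$$

*for every $x\ne0$ and every norm $f$ with condition number $\kappa$ that is described by a program of length $\ell$.*

We do not claim that this universal norm is itself computable.

Finally, (8) bounds the distance to the subdifferential without any rescaling. For denoising, this means that the regularization parameter need not be adapted to the structure, a sensitivity that [1] examines numerically for compressive measurements. Let $f_\star$ satisfy (8), let $\sigma>0$, and for any $x\in\mathbb R^M$ define

$$\tilde x=\arg\min_z\ \tfrac12|x+\sigma g-z|^2+\sigma f_\star(z).$$

We use the standard monotonicity argument (see, e.g., [24]). For any $z$ and $v\in\partial f_\star(z)$, we have $\langle x-\tilde x+\sigma(g-v),\tilde x-z\rangle\ge0$. This implies $|\tilde x-x|^2\le|x-z|^2+\sigma^2|g-v|^2$. Choosing $v$ nearest to $g$ gives, for every $i$ and every nonzero $z\in V_i$,

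$$\mathbb E|\tilde x-x|^2\le|x-z|^2+\sigma^2\Big(3\,\delta(f_i,z)+7\log\frac1{\pi_i}+14\log\log(3\kappa_i)+K_0\Big).$$

## V. CONCLUSION

We have shown that any countable list of norms, including norms restricted to subspaces, can be replaced by one norm for non-uniform recovery from Gaussian measurements. At every signal, the price is a factor of at most three, the logarithm of the inverse prior weight times a constant, and a doubly logarithmic conditioning term, up to an absolute additive constant. A factor of two is unavoidable. For sliding blocks, one norm adapts to the number, lengths and positions of the runs, and to low-rank structure across them.

The best factor, between two and three, is not determined here. It also remains to identify the lists for which a merged norm can be evaluated efficiently.
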